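# Convergent Virial Expansion for the Fractal Dimensions of Time-Reversal Invariant Critical Random Matrices with Random Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real symmetric random matrices whose Gaussian hopping decays as the inverse distance between sites on a line. The sites form a grand canonical gas. We express every virial coefficient of the fractal dimensions $d_q$, $q>1$, at the centre of the band and of the sample as an absolutely convergent integral. We prove that the resulting series has a nonzero radius of convergence, uniformly in $q$. For the critical power law banded ensemble on the sites of a Gaudin gas, the series gives the scaling of the eigenfunction moments in every order. For the same hopping with sharp cutoffs in size and energy, defined through the spectral decomposition of the product of position and Hamiltonian, its sum is the exact exponent at every sufficiently small fixed coupling. Sites on a regular lattice are not treated.

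## 1. Introduction

At an Anderson transition the moments of the eigenfunctions scale with the system size $N$ as $\sum_j|\psi(j)|^{2q}\sim N^{-(q-1)d_q}$ [1]. A standard model of this behaviour is the critical power law banded random matrix theory (PLBRMT) [2]. In the orthogonal class its entries are independent centred Gaussians with

$$
\langle H_{jj}^2\rangle=1,\qquad \langle H_{jk}^2\rangle=\frac12\,\frac{B^2}{B^2+r_{jk}^2},\tag{1}
$$

where $r_{jk}$ is the distance between two sites. For small $B$ the matrix is almost diagonal. Levitov's analysis of resonances [3] then gives $d_q$ to first order in $B$ [4].

The virial expansion organizes the corrections by the number of interacting levels. It was introduced in [5], written in supersymmetric form in [6], and carried over to the orthogonal class by Kronmüller, Yevtushenko and Cuevas [7]. They computed the two-level term and named as their further aim a nonperturbative treatment of the interaction of all levels. Later work obtained $d_2$ to order $B^2$ in the unitary class [8], and leading orders for related ensembles [9]. Rigorous results are known for the Levitov–Mirlin–Evers recursion [10], which is a first-order approximation to the matrix problem. We know of no published formula for the general coefficient of $d_q$, and of no published proof that the series converges.

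This paper provides both, for Gaussian orthogonal hopping between random sites. We give the coefficients and bound them geometrically (Theorem 1). For an ensemble with particular sharp cutoffs, we prove that at small fixed coupling their sum is the exact exponent (Theorem 2). For the variances (1) on the sites of a Gaudin gas [11], an ensemble of Moshe–Neuberger–Shapiro type [12], we prove that the same coefficients appear in every order (Theorem 3). For this second ensemble we do not prove that the sum over orders commutes with $N\to\infty$.

The method uses the nonsymmetric matrix $Z=XH$, where $X$ is the position operator. The inverse intensity of a zero-energy eigenfunction at the origin is the squared condition number of a zero eigenvalue of $Z$. In a triangular form of $Z$ the off-diagonal blocks are independent Gaussians, and the eigenvalues behave as a gas in a container of length $\ln N$. The exponent is a difference of two pressures of this gas.

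Several ingredients have earlier sources. Product formulas for condition numbers go back to [13], and our change of variables resembles the real Schur decomposition in [14]. The coordinates and the sharp cutoffs are modelled on the action–angle variables of the hyperbolic Calogero–Moser system and their use in [15]. Lemma 3 is a many-body variant of Penrose's tree identity [16]. Sums over subspaces and quotients are used as in Hall algebras [17].

Section 2 contains the definitions and the theorems. Sections 3 and 4 introduce the parametrization and rewrite the moments. Section 5 gives the expansion, Section 6 proves its convergence, and Section 7 sums it. Section 8 treats the ensemble (1).

## 2. Main Definitions and Results

A *pair* $\omega=(X,H)$ consists of two real symmetric $n\times n$ matrices, $n\ge0$, taken up to simultaneous orthogonal conjugation. Write $X=\mathrm{diag}(x_j)$ and let $\gamma$ be the standard Gaussian law. The reference measure on pairs of all sizes is

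$$
d\mathsf m=\frac{z^n}{n!}\prod_j dx_j\,dH_{jj}\prod_{j<k}\gamma(dL_{jk}),\qquad H_{jk}=\frac{L_{jk}}{x_j-x_k}.\tag{2}
$$

The diagonal distribution is flat, as in the saddle point approximation of [7]. Lengths are measured in units of $B/\sqrt2$. The only parameter is then $z=\nu B/\sqrt2$, where $\nu$ is the fugacity per unit energy and per original unit of length.

**Modes.** For almost every pair, $Z=XH$ has simple nonzero eigenvalues. A *mode* $e$ is a real eigenvalue ($\kappa_e=1$) or a couple of conjugate eigenvalues ($\kappa_e=2$). Let $\lambda_e$ be its eigenvalue with $\mathrm{Im}\,\lambda_e\ge0$, let $P_e$ be its spectral projection, and let $V_e\subset\mathbb R^n$ be the range of $P_e$. Since $ZX=XZ^T$ and $HZ=Z^TH$, the matrices

$$
X_e=P_eX,\qquad H_e=HP_e
$$

are symmetric. They have rank $\kappa_e$ and sum to $X$ and $H$. Let $|X_e|$ and $|H_e|$ be the geometric means of their $\kappa_e$ largest singular values, and put $u_e=\ln|X_e|$. In the absence of hopping the modes are the sites, and these two numbers are $|x_j|$ and $|H_{jj}|$.

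**Ensembles.** We use the probability measures proportional to $W\,d\mathsf m$ with

$$
\text{(S)}\quad W=\prod_e\mathbf 1\big(|X_e|\le N,\ |H_e|\le1\big),
\qquad
\text{(G)}\quad W=\exp\Big(-\frac{\mathrm{Tr}X^2}{2N^2}-\frac{\mathrm{Tr}H^2}{2}\Big).
$$

In (G), conditionally on the sites, the entries of $H$ are independent Gaussians with exactly the variances (1). The sites form a harmonically confined Gaudin gas with pair weight $r_{jk}/(B^2+r_{jk}^2)^{1/2}$.

Let $E_a,\psi_a$ be the eigenvalues and normalized eigenvectors of $H$. The moments at the origin are

$$
I_q=\Big\langle\sum_{j,a}|\psi_a(j)|^{2q}\,\delta(x_j)\,\delta(E_a)\Big\rangle ,\tag{3}
$$

where the delta functions are resolved by integrating over $x_j$ and $H_{jj}$. In a homogeneous sample, $I_q/I_1$ would be the mean of $\sum_j|\psi(j)|^{2q}$ at zero energy.

**Clusters.** For a set $A$ of modes put $V_A=\sum_{e\in A}V_e$. For $e\notin A$ define

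$$
\phi(e|A)=-\frac{2}{\kappa_e}\ln\rho ,
$$

where $\rho$ is the factor by which the orthogonal projection onto $V_A^\perp$ contracts volumes in $V_e$. This *shift* depends only on $Z$. It vanishes for $A=\emptyset$ and increases with $A$.

The *root* of a nonempty pair is the mode with the smallest $u_e$. Let $t$ be this value, and set

$$
A_0=\{\text{root}\},\qquad A_{k+1}=A_k\cup\{e\notin A_k:\ u_e-t\le\phi(e|A_k)\}.\tag{4}
$$

The pair is a *cluster at level $t$* if the sets $A_k$ eventually contain every mode. The dilation $(X,H)\mapsto(e^aX,e^{-a}H)$ preserves $\mathsf m$ and $Z$, and shifts the level by $a$. Hence the restriction of $\mathsf m$ to clusters is $d\mathsf c\,dt$, where $\mathsf c$ is a measure on clusters at level $0$. Let $\mathsf c_n$ be its part of matrix size $n$. It is proportional to $z^n$.

With $\xi$ a standard Gaussian vector, put

$$
J_s(Z)=\big\langle(1+\|Z^{-1}\xi\|^2)^{-s}\big\rangle_\xi .
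$$

Writing $r$ for the number of modes, we define the coefficients $c_n(q)$ by

$$
c_n(q)\,z^n=\int(-1)^{r-1}\,\big[1-J_{q-1}(Z)\big]\,d\mathsf c_n .\tag{5}
$$

The following statements hold with an absolute constant $z_0>0$.

**Theorem 1 (convergence).** *For $q\ge1$ the integral (5) converges absolutely, and*
$$|c_n(q)|\le(q-1)\,n\,z_0^{-n-1}.$$

**Theorem 2 (exact exponent).** *In the ensemble (S), for every fixed $0<z<z_0$ and $q>1$,*
$$
(q-1)\,d_q:=-\lim_{N\to\infty}\frac{\ln(I_q/I_1)}{\ln N}=\sum_{n\ge1}c_n(q)\,z^n .\tag{6}
$$

**Theorem 3 (all orders for the variances (1)).** *In the ensemble (G), for every fixed $n\ge1$ and $q>1$, the Taylor coefficient of $z^n$ in $\ln(I_q/I_1)$ equals $-c_n(q)\ln N+o(\ln N)$.*

Below, $s=q-1$, $\ell=\ln N$ and $z\le1$.

## 3. Parametrization of the Matrices

Let $\omega_1,\omega_2$ be pairs for which $Z_1$ and $Z_2$ have disjoint spectra, and let $C$ be a rectangular matrix. Solve $KZ_2-Z_1K=C$ and put $b=\begin{pmatrix}1&K\\0&1\end{pmatrix}$. Define the pair $\omega=\omega_1*\omega_2$ by

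$$
X=b\,(X_1\oplus X_2)\,b^T,\qquad H=b^{-T}(H_1\oplus H_2)\,b^{-1},
\qquad\text{so that}\quad Z=\begin{pmatrix}Z_1&C\\0&Z_2\end{pmatrix}.\tag{7}
$$

Conversely, let $A$ be any set of modes of a generic pair $\omega$. In an orthonormal basis adapted to $V_A$, the matrix $Z$ is block triangular. The relations $ZX=XZ^T$ and $HZ=Z^TH$ then force the form (7). We write $\omega_A=\omega_1$ and $\omega/A=\omega_2$.

From now on the entries of $C$ in a product are independent standard Gaussians. The product is then associative in law.

**Lemma 1.** *For $f\ge0$,*
$$
\int\sum_A f(\omega,A)\,d\mathsf m(\omega)=\iint\big\langle f(\omega_1*\omega_2,\ \text{modes of }\omega_1)\big\rangle_C\,d\mathsf m(\omega_1)\,d\mathsf m(\omega_2).\tag{8}
$$
*On pairs with one mode, the image of $\mathsf m$ in the variables $\lambda$, $u$ and, for a complex mode, $L=L_{12}$ is $d\sigma\,du$, where*
$$
d\sigma=2z\,d\lambda\quad(\text{real}),\qquad
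d\sigma=8\pi z^2\,\mathbf 1(0<2\,\mathrm{Im}\,\lambda<|L|)\,d^2\lambda\,\gamma(dL)\quad(\text{complex}).\tag{9}
$$

The proof is in the Appendix. By iteration, $\mathsf m$ is the sum over $r$ of products of $r$ single modes, divided by $r!$. Instead of dividing by $r!$, one may impose any order determined by the eigenvalues.

We read off three facts from (7).

* For $e\in A$, $X_e(\omega)=X_e(\omega_A)\oplus0$.
* For $e\notin A$, $H_e(\omega)=0\oplus H_e(\omega/A)$.
* For $e\notin A$, $X_e(\omega/A)$ is the lower diagonal block of $X_e(\omega)$.

The last fact gives

$$
u_e(\omega/A)=u_e(\omega)-\phi(e|A).\tag{10}
$$

Take $A=e^c$, the set of all other modes. For a single mode $|X_e||H_e|=|\lambda_e|$, so in general

$$
u_e+\ln|H_e|=\ln|\lambda_e|+\phi(e|e^c)\ \ge\ \ln|\lambda_e| .\tag{11}
$$

The measure $\mathsf m$ has two further symmetries. By (8)–(10), it is Lebesgue measure in each $u_e$ when $Z$ is fixed; changing $u_e$ rescales $X_e$ and $H_e$ reciprocally. It is also invariant under $H\mapsto H+aX^{-1}$. This map translates every $\lambda_e$ by $a$ and preserves all $u_e$ and all shifts. In particular, $\mathsf c$ is translation invariant.

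We shall estimate eigenvectors of block triangular matrices by back substitution. Let $Z_e$ be a diagonal block, $C_e$ the Gaussian rows to its right, and $w_{>e}$ the later components of an eigenvector with eigenvalue $\zeta$. Then $w_e=-(Z_e-\zeta)^{-1}C_ew_{>e}$. This step increases $\ln\|w\|^2$ by

$$
\ln\big(1+\|(Z_e-\zeta)^{-1}g\|^2\big),\qquad g=C_ew_{>e}/\|w_{>e}\| .\tag{12}
$$

Given the later blocks, $g$ has at most two independent Gaussian components, possibly complex, each of unit mean square. Hence $\langle e^{\|g\|^2/4}\rangle\le2$.

**Lemma 2.** *Let $d=|\mathrm{Re}(\lambda_e-\zeta)|$, and set $L=0$ for a real mode. The increment (12) is at most*
$$
\frac{4\|g\|^2+2L^2}{1+d^2}+4\ln_+\frac1d .
$$
*Within a complex block, the eigenvalue $\lambda_e$ has condition number $|L|/(2\,\mathrm{Im}\,\lambda_e)$.*

*Proof.* For a complex block, $\mathrm{Tr}Z_eZ_e^T-\mathrm{Tr}Z_e^2=L^2$. The off-diagonal entry of its complex Schur form therefore has squared modulus $L^2-4(\mathrm{Im}\,\lambda_e)^2$. This gives the condition number, and also $\|(Z_e-\zeta)^{-1}\|\le1/d+|L|/d^2$. For either kind of mode it follows that
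$$
1+\|(Z_e-\zeta)^{-1}g\|^2\le(1+2\|g\|^2/d^2)(1+L^2/d^2).
$$
Now use $\ln(1+a/d^2)\le2a/(1+d^2)+2\ln_+(1/d)$ for $a\ge0$. ∎

## 4. Representation of the Eigenfunction Moments

Separate the site at the origin in (3), and let $(X,H)$ describe the other sites. The couplings to the origin form the vector $h=X^{-1}\xi$, with $\xi$ standard Gaussian. The full matrix has a zero eigenvalue exactly when $H_{00}=h^TH^{-1}h$. The full pair is then $(X,H)*0$ with $C=\xi$, where $0$ is the zero pair of size one. Its null vector is $(-Z^{-1}\xi,1)$, so

$$
\Omega:=|\psi(0)|^{-2}=1+\|Z^{-1}\xi\|^2 .
$$

Let $\mathsf m^+$ be the measure of the pairs $\omega*0$, with $\omega$ distributed by $\mathsf m$. Since $\partial E/\partial H_{00}=\Omega^{-1}$, integration over $H_{00}$ gives

$$
\frac{I_q}{I_1}=\frac{\Xi_s}{\Xi_0},\qquad \Xi_s=\int W\,\Omega^{-s}\,d\mathsf m^+ .\tag{13}
$$

The zero eigenvalue has $X_e=H_e=0$, and we no longer count it among the modes. By associativity, (8) remains true with $\mathsf m^+$ in place of $\mathsf m$ for $\omega$ and $\omega_2$. Back substitution gives

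$$
\Omega(\alpha*\omega)=\Omega(\omega)\,\big(1+\|Z_\alpha^{-1}g\|^2\big),\tag{14}
$$

where $g$ is a standard Gaussian vector independent of $\alpha$ and $\omega$. Thus $\Omega(\omega)\ge\Omega(\omega/A)$, and attaching $\alpha$ multiplies $\Omega^{-s}$ on average by $J_s(Z_\alpha)$.

## 5. The Virial Expansion

Choose a threshold $\ell(\lambda)$. Put

$$
v_e=u_e-\ell(\lambda_e),\qquad \Theta(\omega)=\prod_e\mathbf 1(v_e\le0).
$$

The next identity resolves a mode at the threshold into clusters. In its statement, clusters are defined with $v$ in place of $u$. Since $\mathsf m$ is Lebesgue in the $u_e$, they have the same measure $\mathsf c$.

**Lemma 3.** *If $v_o=0$ for a mode $o$, then*
$$
\prod_{e\ne o}\mathbf 1(v_e\le0)=\sum_{A\ni o}(-1)^{|A|-1}\,\mathbf 1(\omega_A\text{ is a cluster with root }o)\;\Theta(\omega/A).\tag{15}
$$

*Proof.* Start with $A_{-1}=\emptyset$ and $A_0=\{o\}$. Suppose a term contains the factor $\prod_{e\notin A_k}\mathbf 1(v_e\le\phi(e|A_{k-1}))$, as the left side does for $k=0$. Write each indicator as
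$$
\mathbf 1\big(v_e\le\phi(e|A_k)\big)-\mathbf 1\big(\phi(e|A_{k-1})<v_e\le\phi(e|A_k)\big)
$$
and expand the product. Let $A_{k+1}\setminus A_k$ be the set of modes for which the second term is chosen. If it is empty, stop: by (10) the factor is $\Theta(\omega/A_k)$. Otherwise repeat.

The terms that stop at a set $A$ have sign $(-1)^{|A|-1}$. Their indicators say that $v_e>0$ on $A\setminus\{o\}$ and that the $A_k$ are the sets (4) for $\omega_A$. So one such term survives if $\omega_A$ is a cluster with root $o$, and none survives otherwise. ∎

## 6. Convergence of the Expansion

**Lemma 4.** *For a sufficiently small absolute $z_0$, the clusters whose root has $\mathrm{Re}\,\lambda\in[0,1]$ have $\mathsf c_n$-measure at most $(z/z_0)^n$.*

*Proof.* Fix an integer $\Lambda$, and let $M$ be the $\mathsf c$-measure of the clusters with all $|\mathrm{Re}\,\lambda_e|<\Lambda$. We shall bound $e^M$.

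*Step 1: products of clusters.* The number $e^M$ is the total measure of the sequences $\alpha_1,\dots,\alpha_k$ of such clusters at levels $0<t_1<\dots<t_k<1$. Form $\omega=\alpha_1*\dots*\alpha_k$, and let $A$ be the set of modes of $\alpha_1$. Every other mode has $u_e(\omega/A)\ge t_2>t_1$. Hence $t_1=\min u_e(\omega)$, and the iteration (4) for $\omega$ stops exactly at $A$.

By induction, $\omega$ determines the whole sequence. Moreover, (4) and (10) give $0\le u_e(\omega)\le1+\phi(e|e^c)$ for every mode. Lemma 1 now yields

$$
e^M\le\sum_r\frac1{r!}\int\Big\langle\prod_{e=1}^r\big(1+\phi(e|e^c)\big)\Big\rangle\prod_{e=1}^r d\sigma_e ,\tag{16}
$$

where all $|\mathrm{Re}\,\lambda_e|<\Lambda$ and the average is over the off-diagonal blocks.

*Step 2: reduction to eigenvectors.* The smallest angle between $V_e$ and $V_{e^c}$ has sine $1/\|P_e\|$. Hence $\phi(e|e^c)\le2\ln\|P_e\|$. Normalize the right and left eigenvectors of $\lambda_e$ so that their components in block $e$ are unit vectors. Let $\phi^R_e$ and $\phi^L_e$ be the logarithms of their squared norms. By Lemma 2,
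$$
\phi(e|e^c)\le\phi_e^R+\phi_e^L+\beta_e ,
$$
where $\beta_e=2\ln(|L_e|/\mathrm{Im}\,\lambda_e)$ for a complex mode and $\beta_e=0$ for a real one.

Divide $(-\Lambda,\Lambda)$ into unit intervals and fix their occupation numbers $n_j$. Let $m_e$ be the occupation number of the interval containing $\mathrm{Re}\,\lambda_e$. With $\epsilon=1/200$ we have $1+x\le(m_e/\epsilon)e^{\epsilon x/m_e}$ for $x\ge0$. The product in (16) is therefore at most

$$
\epsilon^{-r}\prod_jn_j^{n_j}\;\prod_e(1+\beta_e)\;\frac{e^{2\epsilon\Sigma^R}+e^{2\epsilon\Sigma^L}}2,\qquad \Sigma^{R,L}=\sum_e\frac{\phi_e^{R,L}}{m_e}.
$$

*Step 3: integration, one block at a time.* By (12) and Lemma 2, block $e$ and its rows contribute to $\Sigma^R$ at most
$$
\sum_{f>e}\frac1{m_f}\Big[\frac{4\|g_f\|^2+2L_e^2}{1+d_f^2}+4\ln_+\frac1{d_f}\Big],\qquad d_f=|\mathrm{Re}(\lambda_e-\lambda_f)| .
$$
The contributions of later blocks do not involve block $e$ or its rows. We may thus integrate over $e=1,2,\dots$ in turn.

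The weights $1/m_f$ sum to at most one in each interval. Consequently $\sum_f m_f^{-1}(1+d_f^2)^{-1}<6$. Hölder's inequality bounds the Gaussian average over the $g_f$ by $2$, whatever their correlations. The factor involving $L_e$ is at most $e^{24\epsilon L_e^2}$. The singular factors come from three intervals and have total exponent at most $24\epsilon<1$. By Hölder's inequality again, their integral over $\mathrm{Re}\,\lambda_e$ is bounded.

By (9), each block thus contributes at most $Cz$, including its factor $1+\beta_e$. Here $C$ is an absolute constant. The same holds for $\Sigma^L$, using columns and the reverse order. Hence
$$
e^M\le\Big(\sum_{k\ge0}\frac{k^k}{k!}\,(Cz/\epsilon)^k\Big)^{2\Lambda}\le e^{2\Lambda}
$$
at $z=z_0$, if $z_0$ is small enough.

Let $a_D$ be the measure of the clusters with root in a unit interval whose real parts spread over at most $D$. Translation invariance gives $2(\Lambda-D)a_D\le2\Lambda$. Let $\Lambda\to\infty$ and then $D\to\infty$. The total measure per unit interval is at most $1$ at $z=z_0$. The lemma follows because $\mathsf c_n\propto z^n$. ∎

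**Proof of Theorem 1.** Take a cluster $\alpha$ of size $n$ at level $0$. Form its product $\alpha*f$ with a real mode $f$ having $\lambda_f\in[0,1]$. The shift of $f$ by the modes of $\alpha$ is
$$
\phi=\ln\big(1+\|(Z_\alpha-\lambda_f)^{-1}\xi\|^2\big),
$$
where $\xi$ is the Gaussian column. If $0<u_f\le\phi$, then $\alpha*f$ is again a cluster, because shifts increase with the set.

Integrate over $u_f$ and $\lambda_f$. Lemma 1, translation invariance and Lemma 4 give
$$
2z\int\big\langle\ln(1+\|Z^{-1}\xi\|^2)\big\rangle\,d\mathsf c_n
\le\int\#\{e:\mathrm{Re}\,\lambda_e\in[0,1]\}\,d\mathsf c_{n+1}
\le(n+1)\Big(\frac z{z_0}\Big)^{n+1}.
$$
Finally, $0\le1-J_s(Z)\le s\langle\ln(1+\|Z^{-1}\xi\|^2)\rangle$. ∎

## 7. Summation of the Expansion

We now work in the ensemble (S). The plan is to lower the threshold for the modes near $\lambda=0$ until they hardly affect $\Omega$. Lemma 3 computes the change of $\ln\Xi_s$ along the way.

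Fix $0<\varepsilon<1$. For real $y$ and $0\le\theta\le1$ put

$$
\chi(y)=\big(1-\varepsilon\sqrt{1+|y|}\big)_+,\qquad h_\theta=1-\theta\chi,\qquad \ell(\lambda)=\ell\,h_\theta(\mathrm{Re}\,\lambda).
$$

The function $\chi$ has compact support, and

$$
\varepsilon\le h_\theta(y)\le h_\theta(y')\sqrt{1+|y-y'|}.\tag{17}
$$

Let $G=\prod_e\mathbf 1(|H_e|\le1)$ and

$$
\Xi_s(\theta)=\int\Theta\,G\,\Omega^{-s}\,d\mathsf m^+ .
$$

Let $\mathbb P_{s,\theta}$ be the corresponding probability measure. The integral in (13) is $\Xi_s(0)$. By (11), the two cutoffs confine each $u_e$ to an interval of length at most

$$
\big(\ell(\lambda_e)-\ln|\lambda_e|\big)_+ .\tag{18}
$$

In particular, $1\le\Xi_s(\theta)<\infty$.

**Lemma 5.** *Let $z_0$ be sufficiently small, and fix $z<z_0$, $s\ge0$, $\theta$, $\varepsilon$ and a complex $\zeta\ne0$. With $\mathbb P_{s,\theta}$-probability tending to one as $N\to\infty$,*
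$$
\ln\|(Z-\zeta)^{-1}\|_{HS}^2\le\tfrac12\,\ell\,h_\theta(\mathrm{Re}\,\zeta),\qquad
\ln\Omega\le\tfrac12\,\ell\,h_\theta(0).
$$

*Proof.* Let $\xi'$ be an independent standard Gaussian vector, and put
$$
Y(\omega)=\ln\big(1+\|(Z-\zeta)^{-1}\xi'\|^2\big).
$$
For $\omega/A$ use the projection of $\xi'$ onto $V_A^\perp$. Regarding $\xi'$ as an additional column, $Y$ is built from the increments (12).

Let $S_k$, $k\ge0$, be the set of modes with $|\mathrm{Re}(\lambda_e-\zeta)|<2^k$, and let $S_{-1}=\emptyset$. Define
$$
\Delta_k=Y(\omega/S_{k-1})-Y(\omega/S_k).
$$
Then $Y$ is the sum of the $\Delta_k$ and the contribution of the zero pair. The law of the latter does not depend on $N$.

By (10) and (14), the weight $\Theta G\Omega^{-s}$ of $\omega$ is at most that of $\omega/S_k$ times the cutoff indicators of the modes in $S_k$. Apply Lemma 1 with the modes of $S_{k-1}$ first and those of $S_k\setminus S_{k-1}$ next. The integrals over their $u_e$ give at most the lengths (18).

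Now integrate these blocks in turn with the factor $\exp(4^k\Delta_k/64)$. By Lemma 2, a mode of $S_k\setminus S_{k-1}$ contributes to this factor at most
$$
e^{\|g\|^2/4+L^2/8}\max(1,d^{-1/16}).
$$
The remaining integral over $\omega/S_k$ is at most $\Xi_s(\theta)$. With $h=h_\theta(\mathrm{Re}\,\zeta)$, equations (9) and (17) give
$$
\big\langle\exp(4^k\Delta_k/64)\big\rangle\le\exp\big(Cz\,2^{3k/2}\ell h+C\big),
$$
where $C$ is absolute. Markov's inequality shows that
$$
\Delta_k\le64\cdot4^{-k}\big(Cz\,2^{3k/2}\ell h+C+2^k\sqrt\ell\,\big)
$$
except with probability $\exp(-2^k\sqrt\ell)$. Summing over $k$, we find $Y\le\ell h/4$ with probability tending to one, provided $z_0$ is small.

For any fixed matrix $R$, the Paley–Zygmund inequality gives $\|R\xi'\|^2\ge\|R\|_{HS}^2/2$ with probability at least $1/12$. This proves the first claim. The second follows from the same calculation with $\zeta=0$ and the column $\xi$ in place of $\xi'$. ∎

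**Proof of Theorem 2.** The measure $\mathsf m^+$ is Lebesgue in the $u_e$. Hence $\Xi_s(\theta)$ is absolutely continuous, and
$$
-\partial_\theta\Xi_s=\ell\int\sum_o\chi(\mathrm{Re}\,\lambda_o)\,\delta(v_o)\prod_{e\ne o}\mathbf 1(v_e\le0)\;G\,\Omega^{-s}\,d\mathsf m^+ .
$$

Insert (15), and use Lemma 1 and (14). Recall that attaching a cluster does not change $|H_e|$ for the other modes. We obtain the exact identity

$$
-\frac{\partial_\theta\ln\Xi_s}{\ell}
=\int(-1)^{r-1}\chi(\mathrm{Re}\,\lambda_{\rm root})
\Big\langle\big(1+\|Z_\alpha^{-1}g\|^2\big)^{-s}\prod_{e\in\alpha}\mathbf 1\big(|H_e(\tilde\alpha*\omega)|\le1\big)\Big\rangle\,d\mathsf c(\alpha).\tag{19}
$$

Here $\tilde\alpha$ is $\alpha$ with each $u_e$ increased by $\ell(\lambda_e)$. The average is over $C$ and over $\omega$ with law $\mathbb P_{s,\theta}$. It lies in $[0,1]$, so Lemma 4 shows that (19) converges absolutely, uniformly in $N$ and $\theta$.

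We claim that for fixed $\alpha$ the indicators in (19) tend to one in probability. Let $P_\lambda$ be the spectral projection of $Z_\alpha$ for an eigenvalue $\lambda$. The equation for $K$ gives $P_\lambda K=P_\lambda C(Z_\omega-\lambda)^{-1}$. Therefore, by (7),
$$
\|H_e(\tilde\alpha*\omega)\|\le \mathrm{const}(\alpha)\,e^{-\ell(\lambda_e)}\Big(1+\|C(Z_\omega-\lambda_e)^{-1}\|_{HS}^2\Big).
$$
Given $\omega$, the last squared norm has mean $\|(Z_\omega-\lambda_e)^{-1}\|_{HS}^2$ times the size of $\alpha$. By Lemma 5 the right side tends to zero in probability, which proves the claim.

The average in (19) thus tends to $J_s(Z_\alpha)$. Integrate over $\theta$, subtract the case $s=0$, and use dominated convergence:

$$
\frac1\ell\ln\frac{\Xi_s(0)}{\Xi_0(0)}
=\frac1\ell\ln\frac{\Xi_s(1)}{\Xi_0(1)}
-\int(-1)^{r-1}\chi(\mathrm{Re}\,\lambda_{\rm root})\,(1-J_s)\,d\mathsf c+o(1).
$$

The ratio $\Xi_s(1)/\Xi_0(1)$ is the mean of $\Omega^{-s}$ under $\mathbb P_{0,1}$. Since $h_1(0)=\varepsilon$, Lemma 5 places it between $\frac12e^{-s\varepsilon\ell}$ and $1$ for large $N$. Let $N\to\infty$ and then $\varepsilon\to0$. In the second limit $\chi\to1$, and the absolute bound in the proof of Theorem 1 permits passage to the limit. This gives (6). ∎

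## 8. Application to the Critical PLBRMT

### 8.1. Proof of Theorem 3

Now let $F=e^{-\mathrm{Tr}X^2/2N^2}$ and $G=e^{-\mathrm{Tr}H^2/2}$, so that $W=FG$. All series in $z$ are truncated at order $n$, and estimates refer to their coefficients. Constants may depend on $n$ and $q$.

Put
$$
\mathcal K=2+\|Z\|+\sum_\lambda|\lambda|^{-1}+\sum_{\lambda\ne\lambda'}|\lambda-\lambda'|^{-1},
$$
with sums over the nonzero eigenvalues. Lagrange's interpolation formula gives $\|P_e\|\le\mathcal K^C$. By (11) and the last sentence of the Appendix, both $\|X_e\|e^{-u_e}$ and $\|H_e\|e^{u_e}$ lie between $\mathcal K^{-C}$ and $\mathcal K^C$. Hence

$$
F\le\exp\Big(-\mathcal K^{-C}\sum_ee^{2(u_e-\ell)}\Big),\qquad
G\le\exp\Big(-\mathcal K^{-C}\sum_ee^{-2u_e}\Big).\tag{20}
$$

A superscript $\Lambda$ will mean that all modes are restricted to $|\mathrm{Re}\,\lambda_e|\le\Lambda$. We take $\Lambda$ to be a small positive power of $N$. On this domain, a sufficiently small power of $\mathcal K$ has integral $O(\Lambda^C)$ over the variables that determine $Z$.

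*Step 1: distant modes can be dropped.* Let $w(S)$ be the density of $\Xi_s$ with respect to the set $S$ of eigenvalues. Let $\bar w(S)$ be the corresponding density of $\bar\Xi=\int FG\,d\mathsf m$. Define $U$ by
$$
w(S)=\sum_{A\subset S}U(A)\,\bar w(S\setminus A).
$$
Then $\Xi_s/\bar\Xi$ is the integral of $U$ over finite sets, and $\Xi_s^\Lambda/\bar\Xi^\Lambda$ is its restricted integral.

Order the blocks by real part, with the zero pair in its place in this order. This is permitted by Lemma 1. Indeed, apply the lemma with one marked real mode, fix its eigenvalue at $0$ by translation invariance, and delete its term $X_e$. In any order $\Omega=\mathrm{Tr}P_0P_0^T$, where $P_0$ is the spectral projection at $0$.

Restrict every Gaussian variable in this parametrization to $[-\ell,\ell]$. The omitted configurations have $\|[X,H]\|>\ell$. The integrated error in $U$ is therefore $O(N^Ce^{-\ell^2/C})$.

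Split $S\cup\{0\}$ into groups at each gap between real parts that exceeds $\ell^2$. Let $d_{ij}$ be the distance between the real parts of groups $i<j$. Multiply the block $C_{ij}$ joining them by a complex variable $t_{ij}$. Use the same groups and variables for all subsets of $S$.

The block unipotent matrix $b$ that separates the groups, as in (7), solves
$$
b_{ij}Z_j-Z_ib_{ij}=\sum_{i<k\le j}t_{ik}C_{ik}b_{kj}.
$$
The operator on the left has an inverse of norm $O(1/d_{ij})$, and $d_{ik}\le d_{ij}$. Thus $\|b-1\|\le C\delta$ in the polydisc $|t_{ij}|\le\delta d_{ij}/\ell$. For a small fixed $\delta$, the function $FG\Omega^{-s}$ is analytic there. Its modulus is at most a constant times the value of $(FG)^{1/2}$ at $t=0$.

By (20), $U(S;t)$ is analytic in the polydisc and bounded by $C(\ell+\ln\mathcal K)^n$, where $\|Z\|$ is replaced by its bound $\max|\lambda|+C\ell$. It is even in each $t_{ij}$, by the symmetry of the Gaussian variables. It vanishes if the nonzero $t_{ij}$ fail to connect all groups, because $w$ and $\bar w$ then factorize.

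Every Taylor monomial of $U$ thus contains the squares of the variables on some spanning tree. The smallest product of distances along such a tree is the product of the consecutive gaps. Cauchy's estimate gives
$$
|U(S)|\le C(\ell+\ln\mathcal K)^n\prod_i\Big(\frac{\ell}{d_{i,i+1}}\Big)^2 .
$$
The integral of this bound is $O(\ell^C)$. The part with some $|\mathrm{Re}\,\lambda|>\Lambda$ is $O(\ell^C\Lambda^{-1/2})$. Since $\bar\Xi$ does not depend on $s$, we conclude that

$$
\ln\frac{\Xi_s}{\Xi_0}=\ln\frac{\Xi_s^\Lambda}{\Xi_0^\Lambda}+o(1).\tag{21}
$$

*Step 2: the Gaussian wall is a sharp wall times a boundary factor.* Let $\Theta$ have the constant threshold $\ell$. Define a function $D$ of pairs recursively by
$$
F(\omega)=\sum_AD(\omega_A)\,\Theta(\omega/A).
$$
Then $D$ is bounded, and it equals $1$ on the empty pair. We claim that for every mode $e$,

$$
|D(\omega)|\le\mathcal K^Ce^{-|u_e-\ell|}.\tag{22}
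$$

Use induction on the number of modes. If $u_e>\ell$, then $F$ obeys this bound by (20). So do the terms with $e\notin A$, because they vanish unless $u_e-\ell\le\phi(e|A)\le C\ln\mathcal K$. If $u_e\le\ell$, the terms with $e\notin A$ sum exactly to $F(\omega_{e^c})$, which differs from $F(\omega)$ by at most $\|X_e\|_{HS}/N$. In both cases the induction hypothesis covers the proper subsets containing $e$. This proves (22).

Insert this expansion of $F$ into $\Xi_s^\Lambda$, and replace $G(\omega)$ by $G(\omega/A)$ in each term. The difference of these two factors is at most $\mathcal K^C\sum_{e\in A}e^{-u_e}$. It is also at most $2\exp(-\mathcal K^{-C}\sum_{e\notin A}e^{-2u_e})$. Moreover, $\Theta(\omega/A)$ enforces $u_e\le\ell+C\ln\mathcal K$ for $e\notin A$.

Interpolate between the two bounds on the difference, giving the first a small power $\delta$. Use (22) with the power $2\delta$, for the mode of $A$ with the largest $|u_e-\ell|$. The integrated error is then $O(\Lambda^Ce^{-c\ell})$ for some $c>0$. Lemma 1 and (14) factorize the main term:

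$$
\Xi_s^\Lambda=\mathcal D_s^\Lambda\,Y_s^\Lambda(\ell)+O(\Lambda^Ce^{-c\ell}),\qquad
\mathcal D_s^\Lambda=\int^\Lambda DJ_s\,d\mathsf m,\qquad
Y_s^\Lambda=\int^\Lambda\Theta\,G\,\Omega^{-s}\,d\mathsf m^+ .\tag{23}
$$

By dilation invariance, $\mathcal D_s^\Lambda$ does not depend on $\ell$.

*Step 3: moving the sharp wall.* Differentiate $Y_s^\Lambda$ with respect to $\ell$ and apply Lemma 3. In a cluster at the wall, $\ell\le u_e\le\ell+C\ln\mathcal K$. The same replacement of $G$ therefore gives

$$
\partial_\ell Y_s^\Lambda=p_s^\Lambda\,Y_s^\Lambda+O(\Lambda^Ce^{-c\ell}),\qquad p_s^\Lambda=\int^\Lambda(-1)^{r-1}J_s\,d\mathsf c .\tag{24}
$$

The series $\Xi_s^\Lambda$, $\mathcal D_s^\Lambda$ and $Y_s^\Lambda$ have constant term $1$ and coefficients $O(\Lambda^C\ell^C)$. We may therefore pass to logarithms, keeping errors of the same form.

Let $f(\ell)$ be the coefficient of $z^n$ in $\ln(\Xi_s/\Xi_0)$. Hold $\Lambda=e^{\eta\ell}$ fixed, with $\eta>0$ small, while the threshold moves from $\ell$ to $2\ell$. By Theorem 1, the coefficient of $z^n$ in $p_0^\Lambda-p_s^\Lambda$ tends to $c_n(q)$. Equations (21), (23) and (24) give
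$$
f(2\ell)-f(\ell)=-\ell\,\big(c_n(q)+o(1)\big).
$$
Since $f$ is locally bounded, summation over dyadic values of $\ell$ yields $f(\ell)/\ell\to-c_n(q)$. ∎

### 8.2. The First Two Terms

A cluster of size one is a real mode. Equations (5) and (9) give

$$
c_1(q)=2\int\Big[1-\big\langle(1+\xi^2/\lambda^2)^{1-q}\big\rangle\Big]d\lambda=4\sqrt2\;\frac{\Gamma(q-\frac12)}{\Gamma(q-1)} .
$$

This is the dependence on $q$ found in [4]. One site per original unit of length corresponds, to leading order, to $\nu=1/\sqrt{2\pi}$. Then $c_1(2)z=\sqrt2\,B$, the value of $d_2$ used in [7].

A cluster of size two is either one complex mode or two real modes. Thus

$$
\begin{aligned}
c_2(q)={}&8\pi\int\gamma(dL)\int_{0<2\,\mathrm{Im}\,\lambda<|L|}d^2\lambda\,\big[1-J_{q-1}(Z_{\lambda,L})\big]\\
&-4\int\gamma(dL)\iint d\lambda\,d\lambda'\,\ln\Big(1+\frac{L^2}{(\lambda-\lambda')^2}\Big)\Big[1-J_{q-1}\begin{pmatrix}\lambda&L\\0&\lambda'\end{pmatrix}\Big].
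\end{aligned}
$$

Here $Z_{\lambda,L}$ is a real $2\times2$ matrix with eigenvalues $\lambda,\bar\lambda$ and with $Z_{12}-Z_{21}=L$.

## 9. Conclusions

Formula (5) gives all virial coefficients of the fractal dimensions for Gaussian time-reversal invariant critical hopping between random sites. The series for $d_q$ converges at small coupling, uniformly in $q>1$. In the ensemble (S) its sum is the exact exponent, so it accounts for the interaction of arbitrarily many levels. In particular,

$$
d_q=4\sqrt2\,z\,\frac{\Gamma(q-\frac12)}{\Gamma(q)}+O(z^2)
$$

uniformly in $q>1$, and the moments are multifractal at small fixed $z$. In the ensemble (G), which has the variances (1), the same series holds term by term.

We have not proved that the sum equals the exponent of (G) at fixed $z$. That would require control of the estimates of Section 8 as the order grows. Nor have we treated lattice sites, for which we expect the same series once $z$ is expressed through the density of states. The range $q<1$ and strong coupling are also outside these theorems.

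## Appendix. Proof of Lemma 1

Let $\mathcal V_n$ be the volume of $O(n)$ for the form $\bigwedge_{i<j}(k^Tdk)_{ij}$. Diagonalizing $X$ produces the Jacobian $\prod_{i<j}|x_i-x_j|$, which converts $dH_{ij}$ into $dL_{ij}$. Hence, on invariant functions,

$$
d\mathsf m=\frac{(2z)^n}{\mathcal V_n}\,\gamma([X,H])\,dX\,dH ,
$$

where $\gamma(\cdot)$ denotes the product of the standard Gaussian densities of the entries above the diagonal.

The action $(X,H)\mapsto(gXg^T,g^{-T}Hg^{-1})$ of $GL_n(\mathbb R)$ preserves $dX\,dH$. It therefore suffices to compute the Jacobian of (7) at a block diagonal pair. Let $g^{-1}dg$ have upper right block $a$ and lower left block $a'$. Then

$$
dX_{12}=aX_2+X_1a'^T,\qquad dH_{12}=-H_1a-a'^TH_2 .
$$

Eliminating $a'$ shows that this linear map has the same absolute determinant as $a\mapsto aZ_2-Z_1a$.

Take $g=kb$, where $k$ is a local choice of orthogonal frame adapted to $V_A$. Then $a'=(k^Tdk)_{21}$ gives the invariant measure $dV_A$ on the Grassmannian, and $a=dK$ modulo terms in $dk$. The determinant above converts $dK$ into $dC$. Thus

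$$
dX\,dH=dV_A\,dC\,dX_1\,dH_1\,dX_2\,dH_2 .
$$

The Grassmannian has volume $\mathcal V_n/(\mathcal V_{n_1}\mathcal V_{n_2})$. Since $[X,H]=Z-Z^T$, the Gaussian density is the product of the densities of $[X_1,H_1]$, $[X_2,H_2]$ and $C$. This proves (8).

For a real mode, $z\,dx\,dH_{11}$ becomes $2z\,d\lambda\,du$ after summation over the sign of $x$.

A complex mode requires $x_1x_2<0$. Label the sites so that $x_1=e^{u+v}$ and $x_2=-e^{u-v}$; this cancels the factor $1/2!$. Put $x_1H_{11}=y+\delta$ and $x_2H_{22}=y-\delta$. The measure becomes $4z^2\,du\,dv\,dy\,d\delta\,\gamma(dL)$, and

$$
\mathrm{Re}\,\lambda=y,\qquad(\mathrm{Im}\,\lambda)^2=\frac{L^2}{4\cosh^2v}-\delta^2 .
$$

For $0<\eta<|L|/2$, the region $\mathrm{Im}\,\lambda\ge\eta$ of the $(v,\delta)$ plane has area $2\pi(|L|/2-\eta)$. Differentiating in $\eta$ gives (9). ∎

The last display also shows that $\cosh v\le|L|/(2\,\mathrm{Im}\,\lambda)$, which bounds the ratio $e^{2|v|}$ of the two singular values of $X$ for a complex mode.
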